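\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{mdframed}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bid}{\mathbf{b}}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathsf{OPT}}

\title{Harm-Proofness versus Price Discovery:\\ A Tight Welfare Barrier for Rival-Monotone\\ Transaction Fee Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transaction fee mechanism (TFM) sells the $k$ slots of a block. Zhang, Park, and Wu recently proposed \emph{rational-harm proofness}: a deviation may hurt an honest participant only if it also hurts the deviators. They showed that this is compatible with user and miner incentive compatibility when a committee of miners runs the TFM by multi-party computation (MPC). Their mechanism is a lottery at a fixed price. We ask whether a harm-proof TFM can instead let demand set the price.

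We answer this question for \emph{rival-monotone} mechanisms, in which no user benefits when a rival enters or bids more. Consider any such mechanism in the MPC-assisted model, possibly randomized, that is user incentive compatible and harm-proof against single users and against a miner colluding with up to two users.
\begin{itemize}[leftmargin=6mm]
\item On bid vectors containing a zero bid, it has a \emph{fixed reserve} $r$. Enough rivals at any fixed bid above $r$ drive the confirmation probability of every fixed bid to zero. Total miner revenue is at most $r$ once two users have positive utility.
\item For values in $\{0\}\cup[1,H]$, it guarantees at most a $1/H$ fraction of the optimal welfare, which is what the lottery guarantees. Even on instances with at most $n$ users, it guarantees only an $O(k^{-1/2}+(k/n)^{1/3}+(k/H)^{1/4})$ fraction.
\end{itemize}
The barrier begins at exactly two colluding users. Against coalitions with one user, we achieve user and miner incentive compatibility, harm-proofness for all three strategic roles, positive revenue, and a $1-\eps$ fraction of the optimal welfare. If harm-proofness against single users is dropped instead and bids are bounded, optimal welfare is achievable against coalitions with up to $k$ users.
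\end{abstract}

\clearpage
\tableofcontents
\clearpage

\section{Introduction}
When more transactions are pending than a block can hold, a \emph{transaction fee mechanism} (TFM) decides which are confirmed, what they pay, and what the miners earn. One purpose of the fees is to direct block space to the users who value it most. Following Roughgarden~\cite{Rou21} and Chung and Shi~\cite{CS23}, one also asks that honesty be optimal for each user (UIC), for the miners (MIC), and for miner--user coalitions (side-contract proofness, or SCP). These requirements conflict. Even when a committee of miners runs the mechanism by multi-party computation (MPC), no finite-block TFM with nontrivial utility satisfies UIC, MIC, and SCP against coalitions with two users~\cite{SCW23}.

Zhang, Park, and Wu~\cite{ZPW26} found a way around this conflict. Their notion of \emph{rational-harm proofness} (RHP) tolerates a profitable deviation as long as it has no victim, and it forbids deviations that hurt others for free. In the MPC-assisted model, they show that \emph{posted price with random selection} is UIC and MIC, pays the miners, and is harm-proof against users (URHP), miners (MRHP), and miner--user coalitions with $d\le k$ users ($d$-CRHP). Here $k$ is the block size. They also show that deterministic mechanisms satisfying UIC and URHP confirm nothing under congestion.

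Their mechanism gives every bid above a fixed reserve the same chance. If the reserve is too low, an urgent transaction is lost among marginal ones, and its owner cannot help it by paying more. Randomized mechanisms offer many possible remedies, such as weighted lotteries, several price tiers, or an auction perturbed by a small lottery. The known impossibilities for this model do not rule them out. Indeed, ordinary collusion in a uniform-price auction \emph{lowers} the price and so helps the other bidders, which suggests that harm-proofness might be cheap. This leads to our question:
\begin{center}
\emph{Can a truthful, harm-proof TFM respond to congestion\\ by giving priority to the users who value the block most?}
\end{center}
For mechanisms in which competition never helps a user, we determine the answer in terms of worst-case welfare. Nearly optimal welfare is possible when a coalition contains one user. Nothing beats the lottery when it may contain two.

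\subsection{Our Results}
\paragraph{Model at a Glance.}
We work in the MPC-assisted model with $M\ge3$ miners and finite block size $k$. Mechanisms may be randomized, and they are individually rational, budget feasible, and weakly symmetric. They must handle any number of bids. Strategic players may misreport, withdraw, inject fake bids, and randomize, but they cannot censor. We use the ex-post definitions of~\cite{ZPW26}, recalled in Section~\ref{sec:model}. Our impossibilities need only \emph{weak} $2$-CRHP, which constrains only strictly profitable deviations. They also need one assumption that is not made in~\cite{ZPW26}.

\begin{definition}[Rival monotonicity]\label{def:mono}
A TFM is \emph{rival-monotone} if a truthful user's expected utility never increases when another bid is added or raised.
\end{definition}

For a UIC mechanism, this holds whenever a bid's confirmation probability never increases as rival bids are added or raised. Examples include posted prices with random selection, uniform-price auctions with reserves, and their mixtures. We assume no continuity, no scale invariance, and no form for the revenue rule.

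The \emph{welfare} of an outcome is the total value of the confirmed transactions; burnt fees are not subtracted. For $H>1$, the \emph{welfare ratio} of a TFM is the fraction of the optimal welfare that it guarantees in expectation, under honest play, on all instances with values in $\{0\}\cup[1,H]$.

\paragraph{Demand Cannot Move the Reserve.}
Our main theorem shows that the key features of the lottery are forced. It concerns bid vectors that contain a zero bid, that is, at least one user who has nothing at stake.

\begin{theorem}[Fixed reserve]\label{thm:main}
Let a rival-monotone TFM satisfy UIC, URHP, and weak $2$-CRHP. There is a reserve $r\in[0,\infty]$ such that the following hold on bid vectors containing a zero bid.
\begin{enumerate}[label=(\alph*),leftmargin=8mm]
\item Bids below $r$ are never confirmed. If any user has positive utility, then so does every user with value above $r$.
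\item Fix any bid $v$ and any $y>r$. As the number of rival bids that are at least $y$ grows, the utility and the confirmation probability of $v$ tend to zero, uniformly over the rival bids.
\item If at least two users have positive utility, the expected total miner revenue is at most $r$.
\end{enumerate}
\end{theorem}

By (b), no bid is high enough to secure priority over a large crowd just above the reserve. By (c), the miners earn at most one reserve price for the whole block, whatever its size. The mechanism of~\cite{ZPW26} can pay them exactly this amount.

\begin{theorem}[The lottery is optimal]\label{thm:welfare}
A rival-monotone TFM satisfying UIC, URHP, and weak $2$-CRHP has welfare ratio at most $1/H$. This holds even if values and bids are restricted to $[0,H]$. For $k\ge2$, posted price with random selection and reserve $1$ has all these properties and attains $1/H$.
\end{theorem}

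The instances behind Theorem~\ref{thm:welfare} may have very many users. For large blocks, however, most of the welfare is lost already at moderate congestion.

\begin{theorem}[Bounded demand]\label{thm:finite}
Let a rival-monotone TFM satisfy UIC, URHP, and weak $2$-CRHP. Suppose it obtains a $\rho$ fraction of the optimal welfare on every instance with at most $n$ users and values in $\{0\}\cup[1,H]$, where $n\ge2k+1$. Then
\[
\rho\le\max\left\{\frac{4}{\sqrt k},\ \Big(\frac{128k}{n-k-1}\Big)^{1/3},\ \Big(\frac{512k}{H}\Big)^{1/4}\right\}.
\]
\end{theorem}

\paragraph{The Barrier Is Sharp.}
Relaxing either harm-proofness requirement removes the barrier, within the class of rival-monotone mechanisms.

\begin{theorem}[Feasibility]\label{thm:feasible}
Suppose that the MPC may compute payments and revenue from all submitted bids, as in~\cite{SCW23}. For each of the following, there is a rival-monotone TFM that achieves it together with UIC, MIC, MRHP, and positive miner revenue.
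\begin{enumerate}[label=(\alph*),leftmargin=8mm]
\item URHP, $1$-CRHP, and welfare ratio at least $1-\eps$ for all $H$, for any given $\eps\in(0,1)$.
\item $d$-CRHP for all $d\le k$ and welfare ratio $1$, when values and bids are restricted to $[0,H]$.
\end{enumerate}
\end{theorem}

For $k\ge2$ and bids in $[0,H]$, we thus obtain a tetrilemma in the MPC-assisted model. A rival-monotone TFM can have any three of UIC, URHP, $2$-CRHP, and a welfare ratio above $1/H$, but not all four. The remaining triple, without UIC, is witnessed by the burning first-price auction of~\cite{ZPW26}.

\paragraph{Organization.}
Section~\ref{sec:overview} explains the proof ideas and Section~\ref{sec:model} gives the model. Section~\ref{sec:feasible} proves Theorem~\ref{thm:feasible}, Section~\ref{sec:main} proves Theorem~\ref{thm:main}, and Section~\ref{sec:welfare} derives the welfare bounds.

\subsection{Design Implications and Scope}
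\noindent\textbf{Implications for protocol design.}
Preventing censorship makes harm-proofness achievable under congestion, but for rival-monotone mechanisms it does not make it efficient. A designer who wants UIC, URHP, and $2$-CRHP must obtain the reserve from outside the current auction, for instance from earlier blocks. If that reserve is too low, the bids in the block cannot correct it.

\smallskip\noindent\textbf{What remains open.}
We do not know whether Theorem~\ref{thm:welfare} holds without rival monotonicity. The assumption excludes, for example, volume discounts. Our proofs also use randomized deviations and a continuum of values. Both are part of the definitions in~\cite{ZPW26}, and we make no claim about variants that drop them.

\subsection{Additional Related Work}
\noindent\textbf{Transaction fee mechanisms.}
The impossibilities of~\cite{CS23,SCW23,CRS24,GY24} concern SCP and off-chain agreement proofness, which limit what colluders can gain. The lottery was analyzed in the MPC-assisted model by Shi, Chung, and Wu~\cite{SCW23}. The closest result to ours is the deterministic impossibility of~\cite{ZPW26}, which needs neither CRHP nor rival monotonicity but does not cover randomized mechanisms. We borrow its observation that URHP makes unconfirmed fake bids harmless. The revenue bound in Theorem~\ref{thm:main}(c) complements the zero-revenue theorem of~\cite{ZPW26} for a single miner who can censor.

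\smallskip\noindent\textbf{Collusion and non-bossiness in auctions.}
Schummer~\cite{Sch00} and Goldberg and Hartline~\cite{GH05} show that forbidding all profitable two-person collusion essentially makes each agent's utility independent of the other reports. With zero miner revenue, Theorem~\ref{thm:main} is a statement about ordinary $k$-unit auctions with fake bids, and it permits any profitable collusion that has no victim. Our use of many small misreports with negligible total cost follows~\cite{Sch00,CS23}. Paes Leme, Schneider, and Zhang~\cite{PSZ23} characterize truthful non-bossy single-item auctions as sequential posted prices. Non-bossiness constrains only deviations that leave the deviator's own outcome unchanged, whereas our barrier comes from coalitions.

\smallskip\noindent\textbf{Ingredients of our mechanisms.}
Mixing the auction of Vickrey~\cite{Vic61} with a strictly truthful mechanism in order to resist spite is due to Fiat, Karlin, Koutsoupias, and Vidali~\cite{FKKV13}. Kudva, Dowling, and Aswani~\cite{KDA25} observe that collusion in the multi-unit Vickrey auction does not hurt the other bidders. Our two mechanisms build on these two ideas.

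\section{Technical Overview}\label{sec:overview}
\noindent\textbf{A natural repair, and why it fails.}
A uniform-price auction violates URHP because a losing bidder can raise the price for free. One can repair this by giving each bid above the reserve a small chance to buy at a random price. Every overbid is then strictly costly, and Theorem~\ref{thm:feasible}(a) follows.

But an overbid by $s$ costs only about $s^2$, while it harms others by about $s$. The repair also gives two users a way to profit: a user at the reserve withdraws, which improves its partner's odds. This profit is tiny, but it is enough. The pair withdraws with probability of order $s^2$ and overbids otherwise. For small $s$, this is profitable in expectation and hurts the winners.

\smallskip\noindent\textbf{Making the attack general.}
Call a user with positive utility a \emph{winner}. A flood of fake bids can take almost all of a winner's utility at bounded cost, and it can be mixed with any profitable deviation. So every profitable deviation must benefit \emph{all} outside winners in proportion. As a result, a bid that affects one winner affects them all (Lemma~\ref{lem:align}).

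Now add users just above the current entry price. The block is finite, so eventually one of them affects the winners. This user has almost nothing at stake and can serve as the partner in the attack. The resulting \emph{exchange inequality} (Lemma~\ref{lem:exchange}) bounds the harm from an overbid by a constant times its cost. Miner revenue cancels from this inequality, because honest miners are protected too.

\smallskip\noindent\textbf{Cliffs.}
Fix a high-value observer. If the added users take effect gradually, we can stop before they change anything noticeably. We conclude that overbids have no first-order effect on the observer. Otherwise there is a \emph{cliff}: one entrant at the entry price lowers the observer's utility by a positive amount. Cliffs do occur; the lottery has them.

The central step shows that a cliff survives when the other winners lower their bids, and that the entry price stays put while they do so (Lemma~\ref{lem:cliff}). Hence a cliff can only bring the observer down to a utility that low bids could have caused on their own. Together, the two cases show that high rival bids can do no more damage than a flood of low ones. Many high rival bids leave the observer with almost nothing, so a flood of low bids does too.

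\section{Model and Preliminaries}\label{sec:model}
\subsection{Transaction Fee Mechanism}
Each user $i$ has a value $v_i\ge0$ for one slot. Given a bid vector $\bid$, an ideal functionality confirms at most $k$ bids, charges them, and pays the miners. Let $x_i(\bid)$, $p_i(\bid)$, and $\mu(\bid)$ be the confirmation probability, the expected payment, and the expected total miner revenue. A confirmed bid pays at most its amount, an unconfirmed bid pays nothing, and payments are nonnegative. The revenue lies between zero and the total payment, and it is split equally among the $M\ge3$ miners. \emph{Weak symmetry} means that permuting the bids changes neither the distribution of the revenue nor that of the multiset of (bid, confirmation, payment) triples. Thus identities matter only for breaking ties.

As in~\cite{SCW23}, all rules may depend on the whole bid vector. In~\cite{ZPW26}, payments and revenue depend only on at most $k$ included bids. That is a special case, so our impossibilities cover it. Our two mechanisms use the extra freedom to read the $(k+1)$-st highest bid.

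\subsection{Incentive Compatibility and Harm-Proofness}
An honest user bids its value, and an honest miner submits no bid. A strategic user may change or withdraw its bid. Any strategic player may inject fake bids, which have value zero. Strategies may depend on the honest bids and may be randomized. Utility is the value of one's confirmed transaction, plus revenue, minus all of one's payments. A coalition's utility is the sum over its members. All utilities are expectations, and gains and losses are measured against honest play.

A TFM is \emph{UIC} if no single user can gain, and \emph{MIC} if no set of fewer than $M/2$ miners can gain.

\begin{definition}[Rational-harm proofness~\cite{ZPW26}]
A TFM is \emph{harm-proof} against a set of strategic players if, for every value vector, each of their strategies with nonnegative gain gives every protected player a nonnegative gain. It is \emph{weakly} harm-proof if this holds for each strategy with positive gain. The three cases are:
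\begin{itemize}[leftmargin=6mm]
\item \emph{URHP}: one user deviates, and all other users are protected.
\item \emph{MRHP}: $1\le m<M/2$ miners deviate, and all other players are protected.
\item \emph{$d$-CRHP}: $1\le m<M/2$ miners and between $1$ and $d$ users deviate, and all other players are protected.
\end{itemize}
\end{definition}

\subsection{Myerson's Lemma}
We write $(B,F)$ for the union of two multisets of bids, and $y^N$ for $N$ copies of $y$. We write $\bid\preceq\bid'$ if $\bid'$ arises from $\bid$ by adding and raising bids.

Fix a UIC mechanism and a user facing rival bids $B$, and let $x(z)$ be its confirmation probability when it bids $z$. By Myerson's lemma~\cite{Mye81}, $x$ is nondecreasing, and the user's truthful utility at value $v$ is
\[
U(v\mid B)=\int_0^v x(z)\,dz .
\]
Tie-breaking affects $x$ at finitely many points, so $U$ depends only on $v$ and the multiset $B$. It is convex, nondecreasing, and $1$-Lipschitz in $v$, with subgradient $x(v)$. Let $u_i(\bid)=U(b_i\mid\bid_{-i})$. Users with equal values have equal utilities and share at most $k$ slots, so
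\begin{equation}\label{eq:crowd}
U(v\mid B,v^N)\le \frac{kv}{N+1}.
\end{equation}

The \emph{cost} of bidding $z$ at value $v$ is $c(v\to z\mid B)=U(v\mid B)-U(z\mid B)-(v-z)x(z)$. By convexity, writing $V=U(\cdot\mid B)$,
\begin{align}
0\le c(v\to z\mid B)&\le (v-z)\big(x(v)-x(z)\big)\le|v-z|,\label{eq:cost}\\
c(t\to t+s\mid B)&\le V(t)-2V(t+s)+V(t+2s)\qquad(s>0).\label{eq:second}
\end{align}
Split an interval into steps of length at most $s$, and charge each step the cost of bidding one endpoint when the value is the other. By~\eqref{eq:cost}, \emph{these costs sum to at most $s$}.

\section{Feasibility Results}\label{sec:feasible}
The two lemmas of this section prove Theorem~\ref{thm:feasible}. Call a bid \emph{eligible} if it is at least $1$. The \emph{uniform-price auction} confirms the $k$ highest eligible bids, or all of them if there are fewer, breaking ties at random. Each pays the price $P$, the maximum of $1$ and the $(k+1)$-st highest bid (taken to be $0$ if absent). This auction is truthful and rival-monotone, and a truthful user has utility $(v-P)^+$.

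\begin{mdframed}
\begin{center}\textbf{Uniform price with a random offer}\end{center}
\begin{itemize}[leftmargin=5mm]
\item With probability $1-\eps$, run the uniform-price auction. The total miner revenue is $1$ if some bid is confirmed, and $0$ otherwise.
\item With probability $\eps$, pick one eligible bid uniformly, if there is one. Draw a price $\pi$ from a fixed distribution with support $[1,\infty)$ and an atom at $1$. If the bid is at least $\pi$, confirm it and charge $\pi$. The miners get nothing.
\end{itemize}
\end{mdframed}

\begin{lemma}
This TFM is rival-monotone and satisfies UIC, MIC, URHP, MRHP, and $1$-CRHP. It has positive revenue and welfare ratio at least $1-\eps$.
\end{lemma}
\begin{proof}
Both branches are truthful and rival-monotone. The first gives the revenue and welfare claims.

\smallskip\noindent\textbf{UIC and URHP:} Fake bids do not help the real bid, so no strategy gains. Call a pure strategy \emph{aggressive} if it uses an eligible fake bid, or an eligible real bid above the true value. An aggressive strategy loses strictly, because with positive probability it accepts a random offer above the bid's value. Any other strategy harms no user, by rival monotonicity and because ineligible bids are ignored. A mixed strategy that does not lose is aggressive with probability zero.

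\smallskip\noindent\textbf{MIC:} If an honest bid is eligible, the expected revenue is $1-\eps$ whatever the miners do. Otherwise, revenue arises only when a fake bid pays at least $1$.

\smallskip\noindent\textbf{MRHP and $1$-CRHP:} If some outside bid is eligible, the revenue is constant and the URHP argument applies. Otherwise, outside users have honest utility zero, and only outside miners can be harmed. This requires the coalition's user to have value at least $1$. But then honest play maximizes both that user's utility and the revenue. So a strategy that does not lose preserves the expected revenue.
\end{proof}

The second mechanism gives every coalition a stake in keeping the price low.

\begin{mdframed}
\begin{center}\textbf{Uniform price with declining revenue}\qquad //Bids in $[0,H]$.\end{center}
Run the uniform-price auction. The total miner revenue is $1-P/(2H)$ if some bid is confirmed, and $0$ otherwise.
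\end{mdframed}

\begin{lemma}
This TFM is rival-monotone and satisfies UIC, MIC, MRHP, and $d$-CRHP for $d\le k$. It has positive revenue and welfare ratio $1$.
\end{lemma}
\begin{proof}
Rival monotonicity, UIC, and optimal welfare are inherited from the auction. A nonempty block has revenue in $[1/2,1]$, so the mechanism is budget feasible.

\smallskip\noindent\textbf{MIC:} If an honest bid is eligible, fake bids can only raise $P$ and lower the revenue. Otherwise, revenue arises only when a fake bid pays at least $1$.

\smallskip\noindent\textbf{MRHP and $d$-CRHP:} Take $m$ miners and at most $k$ users. Suppose first that some outside bid is eligible. Let $P$ be the honest price, and let $k-q$ outside bids exceed $P$, so that $q\ge0$. Consider an outcome of a deviation with price $P'$ in which $q'$ coalition bids are confirmed. If $P'>P$, all $k$ slots go to bids above $P$, so $q'\ge q$. If $P'<P$, all outside bids above $P$ are confirmed, so $q'\le q$. At price $P$, no set of the coalition's bids is worth more to it than its honest allocation. Its gain is therefore at most
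\[
-q'(P'-P)-\frac{m}{2HM}(P'-P)\le-\Big(q+\frac{m}{2HM}\Big)(P'-P).
\]
So a strategy that does not lose has $\E[P']\le P$. This protects outside miners. It protects outside users because $\E[(v-P')^+]\ge(v-P)^+$ by Jensen's inequality.

If no outside bid is eligible, only outside miners can be harmed, and only if some coalition user is eligible. There are at most $k$ such users, so $P=1$. Honest play then maximizes both their utilities and the revenue, and a strategy that does not lose preserves the expected revenue.
\end{proof}

\section{Impossibility of Price Discovery}\label{sec:main}
Throughout this section, fix a rival-monotone TFM satisfying UIC, URHP, and weak $2$-CRHP. Every bid vector contains an \emph{idle user} with value and bid zero, whom we omit from the notation. Coalitions contain exactly one miner. A \emph{winner} is a user with positive utility under honest play. The \emph{entry price} of $B$ is
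\[
\theta(B)=\sup\{v: U(v\mid B)=0\}.
\]
By rival monotonicity, $\theta$ is nondecreasing with respect to $\preceq$. We write $\theta(h)$ when $B$ is the single bid $h$. Theorem~\ref{thm:main} rests on the following lemma.

\begin{lemma}[Flooding]\label{lem:flood}
If $\theta(h)<y_0\le h$, then $U(h\mid y_0^N)\to0$ as $N\to\infty$.
\end{lemma}

We prove it in Sections~\ref{sec:tools}--\ref{sec:floodproof} and deduce the theorem in Section~\ref{sec:mainproof}. Fix $h>0$ and put $K=4kh$. From Lemma~\ref{lem:share} through Section~\ref{sec:floodproof}, all values and bids lie in $[0,h]$.

\subsection{Useful Lemmas}\label{sec:tools}
The first lemma is our only use of URHP.

\begin{lemma}\label{lem:entry}
\begin{enumerate}[label=(\alph*),leftmargin=8mm]
\item Adding to $B$ any number of bids that are zero or below $\theta(B)$ changes no existing user's utility.
\item If $w>\theta(B)$, then $\theta(B,w)\le w-U(w\mid B)<w$.
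\item If $y>\theta(B)$ and all bids of $F$ are at most $y$, then $\theta(B,F)<y$.
\end{enumerate}
In particular, user $i$ is a winner in $\bid$ if and only if $b_i>\theta(\bid)$.
\end{lemma}
\begin{proof}
(a) Each added bid faces an entry price of at least $\theta(B)$, so it pays nothing. The idle user can therefore inject them all for free. By URHP no user loses, and by rival monotonicity no user gains.

(b) Let $0\le z<\theta(B,w)$. By (a) and~\eqref{eq:crowd},
\[
U(w\mid B)=U(w\mid B,z^N)\le \frac{kz}{N+1}+(w-z)^+ .
\]
Letting $N\to\infty$ gives $z\le w-U(w\mid B)$. If there is no such $z$, use $U(w\mid B)\le w$.

(c) Apply (b) repeatedly to get $\theta(B,y^{|F|})<y$.
\end{proof}

For a coalition strategy $\sigma$, let $\Delta_j(\sigma)$ be the gain of an outside user or miner $j$.

\begin{lemma}[Mixing]\label{lem:mix}
Suppose a coalition with one or two users has a strategy $\sigma$ that gains at least $G>0$ and a strategy $\tau$ that loses at most $L\ge0$. Then $L\,\Delta_j(\sigma)+G\,\Delta_j(\tau)\ge0$ for every outside player $j$.
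\end{lemma}
\begin{proof}
For $L'>L$, playing $\sigma$ and $\tau$ with odds $L':G$ is strictly profitable. Weak $2$-CRHP gives $L'\Delta_j(\sigma)+G\Delta_j(\tau)\ge0$. Let $L'\downarrow L$.
\end{proof}

\begin{lemma}[Profits are shared]\label{lem:share}
If a coalition with one or two users gains $G>0$ from $\sigma$ at the value vector $\bid$, then $\Delta_j(\sigma)\ge G\,u_j(\bid)/K$ for every outside user $j$.
\end{lemma}
\begin{proof}
Let $\tau$ inject $N$ fake bids equal to $b_j$. The coalition's honest utility is at most $2h+kh$, and the fake bids pay at most $kh$ in total. So $\tau$ loses at most $K$. By~\eqref{eq:crowd}, $\Delta_j(\tau)\to-u_j(\bid)$ as $N\to\infty$. Apply Lemma~\ref{lem:mix}.
\end{proof}

For $\bid\preceq\bid'$, a \emph{path of mesh $s$} from $\bid$ to $\bid'$ first adds the new users with bid zero. It then raises the bids one after another, in steps of length at most $s$. The costs of all upward steps sum to at most $|\bid'|s$, and so do the costs of the reversed steps.

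\begin{lemma}[Alignment]\label{lem:align}
Let $\bid\preceq\bid'$, and let user $i$ have the same bid in both.
\begin{enumerate}[label=(\alph*),leftmargin=8mm]
\item If $u_i(\bid')>0$, then $\mu(\bid)\ge\mu(\bid')$.
\item For any other user $j$ with the same bid in both,
\[
u_i(\bid)-u_i(\bid')\ge\frac{u_i(\bid)}{2K}\big(u_j(\bid)-u_j(\bid')\big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Take a path of mesh $s$. Along it, $u_i$ is nonincreasing and at least $u_i(\bid')$.

(a) User $i$ is a winner throughout and never gains. By Lemma~\ref{lem:share}, no move along the path is profitable for a coalition that excludes $i$. A miner and the idle user can add a zero bid for free, so this does not raise $\mu$. A miner and the moving user can take an upward step, so the step raises $\mu/M$ by at most its cost. Sum over the path and let $s\to0$.

(b) If $u_i(\bid')\le u_i(\bid)/2$, the claim holds because $u_j\le h\le K$. Otherwise (a) applies to every step. Consider a step that lowers $u_i$ by $D_i$ and $u_j$ by $D_j$, and whose reversal costs $c$. Take its upper end as the value vector. The coalition of a miner, the moving user, and $j$ gains at least $D_j-c$ by reversing the step. Hence $D_i\ge(D_j-c)\,u_i(\bid')/K$, by Lemma~\ref{lem:share} if $D_j>c$ and trivially otherwise. Sum over the path and let $s\to0$.
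\end{proof}

\begin{lemma}\label{lem:felt}
If $i$ is a winner in $\bid$ and $y>\theta(\bid)$, then $u_i(\bid,y^N)<u_i(\bid)$ for some $N$.
\end{lemma}
\begin{proof}
We may assume $u_i(\bid,y)=u_i(\bid)$. The first user at $y$ is a winner in $(\bid,y)$, and by~\eqref{eq:crowd} its utility is smaller in $(\bid,y^N)$ for large $N$. Apply Lemma~\ref{lem:align}(b) to these two vectors.
\end{proof}

The next lemma formalizes the attack of Section~\ref{sec:overview}. User $2$ supplies the profit, and user $1$ spends it on an overbid.

\begin{lemma}[Exchange inequality]\label{lem:exchange}
Let $1,2,j$ be distinct users in $\bid$, where user $1$ is a winner. Suppose that user $2$ can lower or withdraw its bid so that $u_1$ rises by $D_1>0$, $u_j$ rises by $D_j$, and user $2$ loses at most $D_1/2$. Then for every $t>b_1$,
\[
u_j(\bid)-u_j(\bid_{-1},t)\le\frac{2D_j}{D_1}\big(c(b_1\to t\mid\bid_{-1})+u_2(\bid)\big).
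\]
\end{lemma}
\begin{proof}
Consider a miner colluding with users $1$ and $2$. Let $\sigma$ be user $2$'s move. It raises each miner's revenue by some $a\ge0$, by Lemma~\ref{lem:align}(a). So it gains at least $G=D_1/2+a$.

Let $\tau$ be user $1$'s overbid to $t$, and let $a'$ be the positive part of each miner's loss under $\tau$. Put $\ell=c(b_1\to t\mid\bid_{-1})+u_2(\bid)$. Then $\tau$ loses at most $L=\ell+a'$.

If $a'>0$, Lemma~\ref{lem:mix} for an honest miner gives $(\ell+a')a\ge(D_1/2+a)a'$. So in all cases $a'\le2\ell a/D_1$, and hence $L\le2\ell G/D_1$. Lemma~\ref{lem:mix} for user $j$ now gives $-\Delta_j(\tau)\le D_jL/G\le2D_j\ell/D_1$.
\end{proof}

We will usually find user $2$ among added bids close to the entry price.

\begin{lemma}\label{lem:partner}
Let $1,j$ be distinct users in $\bid$, and let $\theta(\bid)<y<b_1$. Suppose that adding a multiset $F$ of bids at most $y$ strictly lowers $u_1$. Then there is $F'\preceq F$ such that for every $t>b_1$,
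\[
u_j(\bid,F')-u_j(\bid_{-1},t,F')\le\frac{5K}{u_1(\bid)}\big(c(b_1\to t\mid\bid_{-1},F')+y-\theta(\bid)\big).
\]
\end{lemma}
\begin{proof}
Let $F$ lower $u_1$ by $A_1>0$ and $u_j$ by $A_j$. By Lemma~\ref{lem:align}(b), $A_j/A_1\le2K/u_1(\bid)$. Take a path of mesh $s$ from $\bid$ to $(\bid,F)$, and let $D_1,D_j\ge0$ be the drops in a step. Call the step \emph{good} if $D_1>0$ and its reversal costs at most $D_1/2$.

The other steps have total $D_1$ at most $2|F|s$. So the good steps have total $D_1$ at least $A_1-2|F|s$ and total $D_j$ at most $A_j$. For small $s$, some good step therefore has $2D_j/D_1\le5K/u_1(\bid)$.

Let $(\bid,F')$ be its upper end. There, user $1$ is a winner by Lemma~\ref{lem:entry}(c), and the moving user has utility at most $U(y\mid\bid)\le y-\theta(\bid)$. Apply Lemma~\ref{lem:exchange}.
\end{proof}

\subsection{Cliffs}\label{sec:cliffs}
From now on, $j$ denotes a fixed user with bid $h$, the \emph{observer}. If the observer is a winner in $\bid$, then $\theta(\bid)<h$ and we can define the monotone limit
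\[
\omega(\bid)=\lim_{z\downarrow\theta(\bid)}u_j(\bid,z)\le u_j(\bid).
\]
We say that $\bid$ \emph{has a cliff} if this inequality is strict. The next lemma says that entry near the entry price either has an arbitrarily small positive effect or runs into a cliff.

\begin{lemma}[First effect]\label{lem:first}
Let the observer be a winner in $\bid$, let $y>\theta(\bid)$, and let $\eta>0$. There is a multiset $F$ of bids at most $y$ such that one of the following holds:
\begin{enumerate}[label=(\roman*),leftmargin=9mm]
\item $0<u_j(\bid)-u_j(\bid,F)\le\eta$;
\item $u_j(\bid,F)=u_j(\bid)$, $\theta(\bid,F)=\theta(\bid)$, and $(\bid,F)$ has a cliff.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\theta=\theta(\bid)$ and $\delta(F)=u_j(\bid)-u_j(\bid,F)$. Suppose (i) fails for all $F$, so that each $\delta(F)$ is zero or exceeds $\eta$. If $\delta(z)>\eta$ for all $z\in(\theta,y]$, then (ii) holds with $F$ empty. Otherwise decrease $y$, keeping $y>\theta$, so that $\delta(y)=0$. By Lemma~\ref{lem:felt}, there is a least $N\ge2$ with $\delta(y^N)>0$. Put $F=y^{N-1}$.

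For $z\in(\theta,y]$, we have $u_j(\bid,z)=u_j(\bid)>0$. The ratio
\[
\phi(z)=\frac{U(z\mid\bid,F)}{U(z\mid\bid)}
\]
is continuous on $(\theta,y]$. Apply Lemma~\ref{lem:align}(b) to $(\bid,z)\preceq(\bid,z,F)$, for the observer and the user at $z$, in both orders. If $\delta(F,z)=0$, it gives $\phi(z)=1$. If $\delta(F,z)>\eta$, it gives $\phi(z)\le1-\eta/(2K)$.

The second case holds at $z=y$, so by continuity it holds on all of $(\theta,y]$. Since $\delta(F)=0$, adding any such $z$ to $(\bid,F)$ lowers $u_j$ by more than $\eta$. Lemma~\ref{lem:entry}(a) then gives $\theta(\bid,F)=\theta$, and (ii) follows.
\end{proof}

We next show that if a user suffers a jump from entry at the entry price, then it cannot lower the entry price by slightly lowering its bid.

\begin{lemma}\label{lem:pin}
Let $t<t'$, and suppose $\theta(B,t)<\theta(B,t')=\theta<h$. Then
\[
U(t'\mid B)-\lim_{z\downarrow\theta}U(t'\mid B,z)\le t'-t .
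\]
\end{lemma}
\begin{proof}
Let $a=U(\theta\mid B,t)>0$. Fix $0<\eta<a/2$, and choose $w<\theta<z$ with $z-w\le\eta$. In $\bid=(B,t,w)$, the user at $w$ has utility at least $a/2$. Choose $y\in(\theta(\bid),w)$ with $y-\theta(\bid)\le\eta$. By Lemma~\ref{lem:felt}, enough bids at $y$ lower that user's utility.

Apply Lemma~\ref{lem:partner}, where the user at $w$ overbids to $z$ and the harmed user is the one at $t$. Using~\eqref{eq:cost}, we obtain $F'$ with all bids below $\theta$ such that
\[
U(t\mid B,w,F')-U(t\mid B,z,F')\le\frac{20K\eta}{a}.
\]
The bids $w$ and $F'$ are below $\theta(B,t')$, so $U(t'\mid B,w,F')=U(t'\mid B)$ by Lemma~\ref{lem:entry}(a). The first term on the left is thus at least $U(t'\mid B)-(t'-t)$. The second is at most $U(t'\mid B,z)$. Let $\eta\to0$.
\end{proof}

\begin{lemma}[Cliffs are caused by low bids]\label{lem:cliff}
If $\bid$ has a cliff, then $\theta(\bid)=\theta(h)$, and $\omega(\bid)\ge\inf_N U(h\mid y^N)$ for every $y>\theta(h)$.
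\end{lemma}
\begin{proof}
Write $\theta=\theta(\bid)$ and $\omega=\omega(\bid)$.

\smallskip\noindent\emph{Lowering one winner.}
Let $i\ne j$ be a winner and $B=\bid_{-i}$. We claim that for every $t\in(\theta,b_i]$, the vector $(B,t)$ has the same $\theta$ and $\omega$. It then has a cliff as well, since $u_j(B,t)\ge u_j(\bid)$. Define
\[
Q(t)=\lim_{z\downarrow\theta}u_j(B,t,z),\qquad D(t)=U(t\mid B)-\lim_{z\downarrow\theta}U(t\mid B,z).
\]
The function $Q$ is nonincreasing. The function $D$ is $1$-Lipschitz, as a difference of two nondecreasing $1$-Lipschitz functions. By monotonicity, the set
\[
S=\{t\in(\theta,b_i]:\ \theta(B,t)=\theta\text{ and }Q(t)=\omega\}
\]
is an interval containing $b_i$. Suppose for contradiction that $T=\inf S>\theta$. By Lemma~\ref{lem:align}(b), every $t\in S$ satisfies
\[
D(t)\ge D_0:=\frac{U(T\mid B)}{2K}\big(u_j(\bid)-\omega\big)>0 .
\]
Choose $\theta<t_1<T\le t_2$ with $t_2\in S$ and $t_2-t_1<D_0/2$. Since $D(t_2)>t_2-t_1$, Lemma~\ref{lem:pin} forces $\theta(B,t_1)=\theta$. So $\theta(B,t)=\theta$ and $D(t)\ge D_0/2$ on all of $[t_1,t_2]$.

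Take $z\in(\theta,t_1)$ with $z-\theta\le D_0/4$, and let $t\in[t_1,t_2]$. In $(B,t,z)$, user $i$ is a winner. The user at $z$ has utility at most $z-\theta$, and its withdrawal raises $u_i$ by at least $D_0/2$ and $u_j$ by at most $h$. By Lemma~\ref{lem:exchange}, for $t'>t$,
\[
u_j(B,t,z)-u_j(B,t',z)\le\frac{4h}{D_0}\big(c(t\to t'\mid B,z)+z-\theta\big).
\]
Summing over $R$ equal steps from $t_1$ to $t_2$ gives
\[
u_j(B,t_1,z)-u_j(B,t_2,z)\le\frac{4h}{D_0}\Big(\frac{t_2-t_1}{R}+R(z-\theta)\Big).
\]
Let $z\downarrow\theta$ and then $R\to\infty$. We get $Q(t_1)=Q(t_2)=\omega$, so $t_1\in S$. This contradiction proves the claim.

\smallskip\noindent\emph{Lowering all winners.}
Let $\bid$ have $m$ users besides the observer, and let $\eps>0$ be small. Non-winners bid at most $\theta$. Applying the claim to each other winner in turn gives a vector $\bid^\eps\preceq(h,(\theta+\eps)^m)$ with entry price $\theta$ and $\omega(\bid^\eps)=\omega$.

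If a multiset $A$ has $\theta(A)<\theta$, then $\theta(A,\theta+\eps)<\theta$ whenever $\eps<U(\theta\mid A)$, by Lemma~\ref{lem:entry}(b). So if $\theta(h)<\theta$, applying this $m$ times and taking the smallest $\eps$ gives $\theta(h,(\theta+\eps)^m)<\theta$. This contradicts $\theta(\bid^\eps)=\theta$, so $\theta(h)=\theta$. Finally, for $\theta+\eps\le y$, rival monotonicity gives $\omega=\omega(\bid^\eps)\ge U(h\mid y^{m+1})$.
\end{proof}

\subsection{Proof of the Flooding Lemma}\label{sec:floodproof}
The sequence $U(h\mid y_0^N)$ is nonincreasing. Suppose for contradiction that its limit $\gamma$ is positive. By Lemma~\ref{lem:cliff}, every $\bid$ with a cliff has $\omega(\bid)\ge\gamma$. We show that raising a bid cannot take the observer below $\gamma$ either.

\begin{lemma}\label{lem:flat}
Let $B$ contain the observer, and put $V=U(\cdot\mid B)$ and $g(t)=u_j(B,t)$. Suppose $V(t)>0$, $g(t)>0$, $0<s\le t$, and $t+2s\le h$. Let $\Lambda=5K/V(t)$. Then:
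\begin{enumerate}[label=(\alph*),leftmargin=8mm]
\item $\min\{g(t),\gamma\}-g(t+s)\le\Lambda s$.
\item If $g(t)\le\gamma$, then $g(t)-g(t+s)\le\Lambda\big(V(t+2s)+2V(t-s)-3V(t)\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\bid=(B,t)$, fix $0<\eta<t-\theta(\bid)$, and apply Lemma~\ref{lem:first} with $y=\theta(\bid)+\eta$. In case (i), keep the resulting $F$. In case (ii), we have $g(t)>\omega(\bid,F)\ge\gamma$, and we add to $F$ one bid sufficiently close above $\theta(\bid)$. Either way,
\[
\min\{g(t),\gamma\}-\eta\le u_j(\bid,F)<u_j(\bid).
\]
By Lemma~\ref{lem:align}(b), $F$ also strictly lowers the utility of the user at $t$. Take $F'\preceq F$ from Lemma~\ref{lem:partner}. Rival monotonicity gives $u_j(\bid,F')\ge u_j(\bid,F)$ and $u_j(B,t+s,F')\le g(t+s)$. Therefore
\begin{equation}\label{eq:flat}
\min\{g(t),\gamma\}-\eta-g(t+s)\le\Lambda\big(c(t\to t+s\mid B,F')+\eta\big).
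\end{equation}
The cost is at most $s$, and $\eta\to0$ gives (a).

If $g(t)\le\gamma$, only case (i) can occur. Let $W=U(\cdot\mid B,F')$. Then $W\le V$ everywhere, and $W(t)\ge V(t)-2K\eta/g(t)$ by Lemma~\ref{lem:align}(b). Convexity gives $W(t+s)\ge2W(t)-W(t-s)$. So by~\eqref{eq:second},
\begin{align*}
c(t\to t+s\mid B,F')&\le W(t+2s)+2W(t-s)-3W(t)\\
&\le V(t+2s)+2V(t-s)-3V(t)+6K\eta/g(t).
\end{align*}
Substitute this into~\eqref{eq:flat} and let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flood}]
We show by induction on $|A|$ that $U(h\mid A)\ge\gamma$ for every multiset $A$ of bids below $h$. This gives the contradiction: for $h-\gamma/2<v<h$ and large $N$,~\eqref{eq:crowd} yields $U(h\mid v^N)\le h-v+kv/(N+1)<\gamma$.

\smallskip\noindent\underline{\it Base case:} $U(h\mid\emptyset)\ge\gamma$ by rival monotonicity.

\smallskip\noindent\underline{\it Inductive step:} Let $B=(h,A)$ with $u_j(B)\ge\gamma$. Define $V$ and $g$ as in Lemma~\ref{lem:flat}, and let $f=\min\{g,\gamma\}$. Whether or not $B$ has a cliff, $\omega(B)\ge\gamma$. So $f(t)\to\gamma$ as $t\downarrow\theta(B)$. Since $f$ is nonincreasing, it suffices to show that $f$ is constant on $(\theta(B),h)$.

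Fix $\theta(B)<t_0<t^*<h$. Let $s=(t^*-t_0)/R$ and $t_i=t_0+is$, with $R$ so large that $s\le t_0$ and $t^*+2s\le h$. Put $\Lambda_0=5K/V(t_0)$ and $e_i=V(t_{i+1})-V(t_i)$. The numbers $e_i$ are nondecreasing and lie in $[0,s]$.

The step from $t_i$ to $t_{i+1}$ lowers $f$ only if $g(t_i)>0$ and $g(t_{i+1})<\gamma$. At most one such step has $g(t_i)>\gamma$, and by Lemma~\ref{lem:flat}(a) it lowers $f$ by at most $\Lambda_0s$. By Lemma~\ref{lem:flat}(b), each other such step lowers $f$ by at most $\Lambda_0(e_{i+1}+e_i-2e_{i-1})$. These terms are nonnegative, and their sum over $0\le i<R$ telescopes to at most $3\Lambda_0s$. Hence $f(t_0)-f(t^*)\le4\Lambda_0s$, which tends to zero as $R\to\infty$.
\end{proof}

\subsection{Proof of the Fixed-Reserve Theorem}\label{sec:mainproof}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $r=\theta(\emptyset)$. All entry prices are at least $r$, so bids below $r$ are never confirmed. If $r=\infty$, nothing else remains to prove.

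We first show that $\theta(h)=r$ for every $h>r$. Otherwise, pick $y>r$ with $\theta(h)>y$ for some $h>r$, and let $h_0$ be the infimum of such $h$. Since $\theta(h)<h$, we have $h_0\ge y$, so $U(h_0\mid\emptyset)>0$. We can thus choose $r<h<h_0\le h'$ with $\theta(h')>y$ and $h'-h<U(h\mid\emptyset)$. Pick $y'\in(y,\theta(h'))$. As $\theta(h)\le y<y'$, Lemma~\ref{lem:flood} with $y_0=\min\{y',h\}$ gives $U(h\mid (y')^N)\to0$. But by Lemma~\ref{lem:entry}(a),
\[
U(h\mid\emptyset)\le U(h'\mid\emptyset)=U(h'\mid (y')^N)\le U(h\mid (y')^N)+h'-h ,
\]
which is false for large $N$.

(b) Take $h\ge\max\{v,y\}$. If $B$ has $N$ bids that are at least $y$, then $U(v\mid B)\le U(h\mid y^N)$, which tends to zero by Lemma~\ref{lem:flood}. For $h>v$, convexity bounds the confirmation probability of $v$ by $U(h\mid y^N)/(h-v)$.

(a) Suppose $\bid$ has a winner and $r<y<\theta(\bid)$. Adding $y^N$ leaves the winner's utility unchanged by Lemma~\ref{lem:entry}(a), which contradicts (b). So $\theta(\bid)=r$, and every user above $r$ is a winner.

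(c) Let $i$ and $i'$ be winners, and let $r<y<b_i$. Lower $b_i$ to $y$. User $i'$ remains a winner, so $i$ does too, by (a). Now remove all users except $i$ and the idle user. By Lemma~\ref{lem:align}(a), neither operation lowers the revenue. The final revenue is at most $y$ by budget feasibility. Let $y\downarrow r$.
\end{proof}

The argument for a given $h$ uses no bid above $h$. So it also applies when values and bids are restricted to $[0,H]$, where the statement about confirmation probabilities holds for $v<H$.

\section{Welfare Bounds}\label{sec:welfare}
We keep the assumptions and the idle user of Section~\ref{sec:main}. Let $\OPT$ be the sum of the $k$ highest values. If $r>1$, the instance with values $(1,0)$ has welfare zero. So we may assume $r\le1$ in both proofs below.

\subsection{Unbounded Demand}
\begin{proof}[Proof of Theorem~\ref{thm:welfare}]
Fix $1<y<v<H$, and consider the instance $(v^k,y^N)$, for which $\OPT=kv$. By Theorem~\ref{thm:main}(b), the users at $v$ contribute $o(1)$ welfare as $N\to\infty$. The others contribute at most $ky$. So the welfare ratio is at most $y/v$. Let $y\downarrow1$ and $v\uparrow H$.

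Posted price with random selection and reserve $1$ confirms a uniformly random set of $\min\{k,N\}$ of the $N$ eligible bids, each at price $1$. It is rival-monotone, and it satisfies UIC, URHP, and $d$-CRHP for $d\le k$ by~\cite{ZPW26}. Its welfare is at least $\min\{k,N\}\ge\OPT/H$.
\end{proof}

\subsection{Bounded Demand}
By Theorem~\ref{thm:main}(b), fake bids near the reserve can take almost all of any user's utility. They cost only $O(k)$ in total, however high the victim's value is. This sharpens Lemma~\ref{lem:share}, and it constrains the mechanism even on small instances: congestion among lower bids must also dilute higher bids.

\begin{lemma}[Dilution]\label{lem:dilute}
Assume $r\le1$. Let $\bid\preceq\bid'$, and let distinct users $i,j$ have the same bids in both, with $b_i>1$. Suppose that every added or raised bid is at most $b_i$ in $\bid'$. Then
\[
u_j(\bid')\le u_j(\bid)\sqrt{\frac{u_i(\bid')+k}{u_i(\bid)+k}}.
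\]
\end{lemma}
\begin{proof}
We may assume $u_j(\bid')>0$. Take a path of mesh $s$. By Theorem~\ref{thm:main}, both $i$ and $j$ are winners along it, and $\mu\le1$. Consider a step with drops $D_i,D_j$, whose reversal costs $c$. Let $u_i,u_j$ be the utilities at its upper end, and put $L=2(u_i+k)$.

A miner, the moving user, and $i$ gain at least $D_i-c$ by reversing the step, by Lemma~\ref{lem:align}(a). The moving user bids at most $b_i$, so by rival monotonicity its utility is at most $u_i$. If the coalition instead injects $N$ fake bids equal to $3/2$, it therefore loses at most $2u_i+1/M+3k/2\le L$. This drives $j$'s utility to zero as $N\to\infty$. Lemma~\ref{lem:mix} gives $D_j\ge u_j(D_i-c)^+/L$, and so
\[
\frac{u_j+D_j}{u_j}\ge1+\frac{(D_i-c)^+}{L}\ge\frac{1+D_i/L}{1+c/L}\ge e^{-c}\sqrt{\frac{u_i+D_i+k}{u_i+k}} .
\]
Multiply over all steps and let $s\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
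Suppose $\rho>4/\sqrt k$ and $\rho^4>512k/H$. Put $N=n-k-1\ge k$ and $v=\rho H/4$, so that $2<v\le H/4$.

The instance $(H,(v/2)^k)$ has $\OPT\ge kv/2$, so its welfare is at least $\rho kv/2$. The user at $H$ contributes at most $H=4v/\rho\le\rho kv/4$. Hence some user $i$ at $v/2$ is confirmed with probability at least $\rho/2$. Raise its value to $v$, and call the resulting vector $\bid$. By convexity, $u_i(\bid)\ge\rho v/4$.

Let $\bid'=(H,v^N)\succeq\bid$. By~\eqref{eq:crowd}, $u_i(\bid')\le kv/N$. Lemma~\ref{lem:dilute}, with $j$ the user at $H$, gives
\[
U(H\mid v^N)\le2H\xi,\qquad\text{where }\xi=\sqrt{\frac{k/N+k/v}{\rho}} .
\]
Now consider the instance $((H/2)^k,v^N)$. It has $n$ users, counting the idle one, and $\OPT=kH/2$. By convexity and rival monotonicity, each user at $H/2$ is confirmed with probability at most $U(H\mid v^N)/(H/2)\le4\xi$. The others contribute at most $kv$. So
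\[
\rho\le4\xi+\frac{2v}{H}=4\xi+\frac\rho2,\qquad\text{which gives}\qquad \frac kN+\frac{4k}{\rho H}\ge\frac{\rho^3}{64}.
\]
The second term on the left is below $\rho^3/128$ by assumption. Hence $\rho^3\le128k/N$.
\end{proof}

\end{document}
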